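# The Linear Relaxation Can Be Exponentially Harder than the Integer Program: Pricing Multiple Exercise American Options on a Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the buyer's price of an American option with $h$ exercise rights and a latency of $\delta$ periods between exercises. The market has one stock and one bond and is driven by a finite Markov lattice. The price of one contract is the value of a mixed-integer program, and it can be computed in time polynomial in the size of the lattice. The value of the linear relaxation is the limiting price per contract of a large position. We prove that this value can be computed exactly in polynomial time if $h=1$ or $\delta=1$. For every other fixed pair $(h,\delta)$ and every fixed positive rational interest rate, computing it is PSPACE-hard, already for a put. If $h\ge2$ and $\delta\ge24$, comparing it with a given number is EXPTIME-complete. In that case, with no complexity assumption, there is no polynomial-time pricing algorithm, and some instances have prices that no rational linear program of polynomial size can produce. A fully polynomial approximation scheme exists for each fixed $\delta$. When $\delta$ is part of the input there is none, unless P = PSPACE.

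**Keywords** American options • Swing options • Multiple exercise rights • Linear programming • Lower hedging price • Computational complexity

## 1 Introduction

The buyer's price of an American claim in an incomplete market is a classical object of mathematical finance; see Karatzas and Kou [13] and the book of Föllmer and Schied [9]. On a finite scenario tree it is the value of a mixed-integer program. For one exercise right, Pennanen and King [18] and Camcı and Pınar [6] showed that the linear relaxation of this program is exact.

Claims with several rights, usually separated by a latency or refraction period, are treated by Carmona and Touzi [7] and Bender et al. [3]. Bardou et al. [1] show that, under a single pricing measure and integer volume limits, fractional exercise brings no advantage. Multiple stopping under nonlinear evaluations is studied in [11, 16]. Bayraktar and Zhou [2] show the importance of fractional exercise for semi-static hedging. Giandomenico and Pınar [10] prove that, with several rights and unit latency, the relaxation is exact for calls, and for puts at zero interest. They deduce a min–max formula, and they conjecture exactness for puts at positive interest.

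These linear programs are solvable in time polynomial in the size of the scenario tree. A market model, however, is normally specified by a recombining lattice, and its tree is exponentially larger. The closest complexity results we know are PSPACE-hardness theorems. Braverman and Pasricha [5] prove one for options with unbounded compounding. Dyer and Stougie [8] prove one for multistage stochastic programs with decision-dependent probabilities.

Here we ask whether the approach of [10] gives efficient pricing on a lattice. The values of the integer program and of its relaxation are

$$p_1=\max_{\tau}\min_{Q}\ \mathbb E^Q\sum_i F_{\tau_i},\qquad p_\infty=\min_{Q}\max_{\tau}\ \mathbb E^Q\sum_i F_{\tau_i}.$$

In these formulas $F$ is the discounted payoff, $\tau$ ranges over admissible sequences of exercise times, and $Q$ ranges over martingale measures. A standard recursion computes $p_1$ in polynomial time. We show that, unless P = PSPACE, the same is possible for $p_\infty$ exactly when $h=1$ or $\delta=1$. For $h\ge2$ and $\delta\ge24$ we prove unconditionally that time exponential in the horizon is necessary, so the scenario tree cannot be avoided. The lower bounds hold for a plain put on one stock, at any fixed positive rational interest rate. A two-period example along the way disproves the conjecture of [10].

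One ingredient is a simulation of Turing machines by a convex transition relation. The recent preprint [24] obtains such a simulation and proves that runtime thresholds for linear constraint loops are EXPTIME-complete. We give our own short version because we need a fixed relation on five coordinates. The new point is that the exercise schedule of a put with only two rights can be forced to carry out the computation.

Our lower bounds concern the worst case. The lattices are built for the purpose, and two states at the same date may carry the same stock price. EXPTIME-hardness concerns exact comparison, and we treat approximation separately.

Section 2 describes the market and Sect. 3 the programs. Section 4 contains the main result and its proof. Section 5 concludes.

## 2 The Scenario Lattice and American Contingent Claims

A *lattice* is a finite directed graph on $\mathcal N=\mathcal N_0\cup\dots\cup\mathcal N_T$ with a single root $0\in\mathcal N_0$. Each $n\in\mathcal N_t$ with $t<T$ has a non-empty set of successors $\mathcal C(n)\subset\mathcal N_{t+1}$. The market follows a path from the root, every arc has positive probability, and investors observe the path. Paths starting at the root are called *histories*. They are the nodes of the scenario tree.

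The bond is worth $R^t$ at date $t$, with $R\ge1$. The discounted stock price at node $n$ is $s_n>0$. Let $\mathcal Q_n$ be the polytope of probability vectors $q$ on $\mathcal C(n)$ with $\sum_m q_ms_m=s_n$. Its vertices have at most two non-zero entries, so they can be listed in polynomial time. We assume absence of arbitrage: each $\mathcal Q_n$ contains a strictly positive vector. A martingale measure is obtained by choosing a vector in $\mathcal Q_n$ for each history ending at $n$. These measures form a polytope $\mathcal Q$.

A claim has discounted payoffs $F_n\ge0$. For a put with strike $K$ we have $F_n=(KR^{-t}-s_n)^+$ on $\mathcal N_t$. A *policy* assigns a quantity $e\ge0$ to each history. Along a path write $C_t=e_0+\dots+e_t$, with $C_t=0$ for $t<0$.

**Definition 1.** A policy is *admissible* if, along every path,

$$C_T\le h\quad\text{and}\quad C_t-C_{t-\delta}\le1\quad(0\le t\le T).$$

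It is *pure* if it is admissible and integer valued.

A pure policy exercises at most $h$ times, at dates at least $\delta$ apart. The programs in [10] have $\delta=1$. Larger latencies are mentioned in Sect. 6.4.2 of that paper.

An instance lists the lattice and its rational data in binary. In the algorithms we may assume $h,\delta\le T+1$.

## 3 The Formulation

Let $\pi(\nu)$ be the parent of the history $\nu$, and let $\theta_\nu\in\mathbb R^2$ be the portfolio held at $\nu$. A history inherits $s$ and $F$ from its last node. Following [10], let AP2 be the linear program

$$\begin{array}{ll}
\max & V\\
\text{s.t.} & (1,s_0)\cdot\theta_0=F_0e_0-V,\\
& (1,s_\nu)\cdot(\theta_\nu-\theta_{\pi(\nu)})=F_\nu e_\nu\quad\text{for }\nu\ne0,\\
& (1,s_\nu)\cdot\theta_\nu\ge0\quad\text{for }\nu\text{ at date }T,\\
& e\text{ admissible}.
\end{array}$$

The program AP1 also requires $e$ to be pure. Let $p_\infty$ be the value of AP2, and let $p_M$ be its value when $e$ is restricted to multiples of $1/M$. Thus $p_1$ is the value of AP1.

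For fixed $e$, linear programming duality [14] gives the value $\min_{Q\in\mathcal Q}\mathbb E^Q\sum_tF_te_t$. Hence, for $M\le\infty$,

$$p_M=\max_e\min_{Q\in\mathcal Q}\mathbb E^Q\sum_tF_te_t. \tag{1}$$

Both the policy and the measure can be chosen independently on disjoint subtrees. Backward induction therefore gives $p_M=V_0(0,\dots,0)$, where for $n\in\mathcal N_t$

$$V_n(C_{t-\delta},\dots,C_{t-1})=\max_{C_t}\Big\{F_n(C_t-C_{t-1})+\min_{q\in\mathcal Q_n}\sum_mq_mV_m(C_{t-\delta+1},\dots,C_t)\Big\}. \tag{2}$$

The maximum is over $C_{t-1}\le C_t\le\min\{h,C_{t-\delta}+1\}$, with $C_t\in M^{-1}\mathbb Z$ if $M$ is finite. The minimum is omitted at $t=T$.

Let $\Delta$ be a common denominator of all payoffs and all vertices of the sets $\mathcal Q_n$. We can take it to have polynomially many bits.

**Proposition 1.** *For any claim:*

1. *$p_1$ can be computed in polynomial time.*
2. *For fixed $\delta$, $p_\infty$ can be computed to relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*
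3. *$p_\infty$ can be computed to relative error $2^{-k}$ in space polynomial in the input size and $k$.*
4. *$p_\infty$ can be computed exactly in exponential time.*

*Proof.* For finite $M$, the values in (2) lie in $(M\Delta^{T+1})^{-1}\mathbb Z\cap[0,h\max F]$. For $M=1$, the argument of $V_n$ is determined by $C_{t-1}$ and the position of at most one jump. It takes at most $(h+1)\delta$ values, which proves part 1.

For $M>T+1$ and admissible $e$, put $e'=\lceil(M-T-1)e\rceil/M$. If $e$ sums to at most $c\ge1$ over some dates, then $e'$ sums to at most $((M-T-1)c+T+1)/M\le c$ over those dates. So $e'$ is admissible, and

$$\Big(1-\frac{T+1}M\Big)p_\infty\le p_M\le p_\infty. \tag{3}$$

Tabulating (2) over at most $(hM+1)^\delta$ arguments per node gives part 2. Evaluating it depth first with $M=2^k(T+2)$ gives part 3. For part 4, solve AP2 itself. □

## 4 The Main Result

**Theorem 1.**

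1. *If $h=1$ or $\delta=1$, then $p_\infty$ can be computed exactly in polynomial time, for every claim and every $R\ge1$.*

*In the remaining parts, fix $h\ge2$ and a rational $R>1$, and let the claim be a put with strike $1$.*

2. *For every fixed $\delta\ge2$, deciding whether $p_\infty\ge c$ for a given rational $c$ is PSPACE-hard. So is computing $p_\infty$ to relative error $2^{-k}$, with $k$ given in unary.*
3. *If $\delta$ is part of the input, computing $p_\infty$ to relative error $1/k$, with $k$ given in unary, is PSPACE-hard.*
4. *For every fixed $\delta\ge24$, deciding whether $p_\infty\ge c$ is EXPTIME-complete. Moreover, there are $\gamma>0$ and a family of instances, with a bounded number of nodes per date and $O(T)$-bit data, on which no deterministic algorithm decides this in time $O(2^{\gamma T})$.*

On the family in part 4, AP2 is solved in time $2^{O(T)}$. The complexity there is therefore $2^{\Theta(T)}$, whereas $p_1$ takes polynomial time.

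**Corollary 1.** *Fix $h\ge2$, $\delta\ge24$ and a rational $R>1$. There are put instances of size polynomial in $T$, with $T$ arbitrarily large, for which every rational linear program with optimal value $p_\infty$ has encoding length $2^{\Omega(T)}$.*

### 4.1 The Case of Unit Latency

*Proof of Theorem 1, part 1.* If $h=1$ the latency constraints are redundant, so assume $\delta=1$. Take as the state the number $x\in[0,h]$ of remaining rights. Then (2) becomes

$$W_n=\min_{q\in\mathcal Q_n}\sum_mq_mV_m,\qquad V_n(x)=\max_{(x-1)^+\le y\le x}\{F_n(x-y)+W_n(y)\},$$

with $W_n=0$ at date $T$. By induction these functions are concave and piecewise affine. Let $y_n$ be the least maximizer of $W_n(y)-F_ny$ on $[0,h]$. Concavity gives the threshold rule familiar from inventory theory:

$$V_n(x)=\begin{cases}W_n(x),&x\le y_n,\\ W_n(y_n)+F_n(x-y_n),&y_n\le x\le y_n+1,\\ F_n+W_n(x-1),&x\ge y_n+1.\end{cases} \tag{4}$$

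We shall find the thresholds without listing the affine pieces, whose number we do not control.

*The thresholds have small denominators.* By (4) and induction, all slopes at date $t$ lie in $\Delta^{-(T-t+1)}\mathbb Z\cap[0,\max F]$. Put $D=\Delta^{T+1}$ and $J=D\lceil1+\max F\rceil$.

We construct multiples $B_t$ of $D$ such that all intercepts of the functions $V_n$, $n\in\mathcal N_t$, lie in $B_t^{-1}\mathbb Z$. Start with $B_{T+1}=D$. Given $B_{t+1}$, the pieces $a+by$ of $W_n$ have $a\in(\Delta B_{t+1})^{-1}\mathbb Z$.

If $0<y_n<h$, two pieces of $W_n$ meet at $y_n$, and their slopes differ by $j_n/D$ for an integer $1\le j_n\le J$. If $y_n\in\{0,h\}$, put $j_n=1$. In both cases

$$y_n\in D(\Delta B_{t+1}j_n)^{-1}\mathbb Z.$$

The three lines of (4) have intercepts of the forms $a$, $\ a+(b-F_n)y_n$ and $a-b+F_n$. Since $b-F_n\in D^{-1}\mathbb Z$, we may take $B_t=\Delta B_{t+1}\prod_{n\in\mathcal N_t}j_n$. Every threshold thus has denominator at most

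$$H=D^2J^{|\mathcal N|},$$

a number with polynomially many bits.

*The algorithm.* Work backwards in time, and suppose $y_m$ and $W_m(y_m)$ are known at all later dates. By (4), evaluating $W_n(y)$ requires the later functions only at the non-negative points among $y,y-1,\dots,y-h$. This is a table of at most $(h+1)|\mathcal N|$ entries. Each entry is the value of an affine piece and so has polynomial size.

Use bisection on consecutive differences to find the least maximizer of $W_n(y)-F_ny$ on the grid of mesh $1/(4H^2)$. By concavity it is within one mesh of $y_n$. Distinct fractions with denominators at most $H$ differ by at least $H^{-2}$, so continued fractions recover $y_n$ exactly [21, Ch. 6]. Finally $p_\infty=V_0(h)$. □

### 4.2 The Case of Non-zero Interest Rate

We show that a put at positive interest can reproduce the following games.

An *exercise game* is a layered graph as in Sect. 2, with rational payoffs $f_n\ge0$. Its nodes are *choice nodes* and *chance nodes*. A chance node has payoff zero and exactly two successors. These are choice nodes with payoff zero and no other predecessor. An opponent's strategy $\sigma$ selects a successor at each history ending in a choice node. At a chance node a fair coin decides. The *value* of the game is

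$$v=\max_e\min_\sigma\mathbb E^\sigma\sum_tf_te_t,$$

where $e$ is admissible for **two** rights and latency $\delta$. Paths that end early are continued along a common chain of zero-payoff nodes.

**Lemma 1.** *Fix $h\ge2$ and a rational $R>1$. From an exercise game with $\max f\ge1$ one can construct, in polynomial time, an arbitrage-free lattice and a rational $a>0$ such that the put with strike $1$, $h$ rights and latency $\delta$ satisfies*

$$p_\infty=a\,(v+b),\qquad b=(h-2)\max f.$$

*The construction adds $(h-2)\delta$ dates and one further chain of nodes.*

*Proof.* Write $f^*=\max f$. Precede the game by a path of $(h-2)\delta$ nodes, with payoff $f^*$ at dates divisible by $\delta$ and zero at the others. With $h$ rights, the enlarged game has value at least $v+b$: exercise fully at the $h-2$ new paying dates.

Conversely, suppose a policy exercises $c\le h-2$ units at those dates. Stopping it after two units in the original game loses at most $f^*(h-c-2)$ on each path. So it guarantees at most $f^*c+f^*(h-c-2)+v=v+b$.

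We now turn the enlarged game, of horizon $T$, into a market. Put

$$\kappa_t=\frac1{2-R^{-t}},\qquad\eta=\frac{(R-1)R^{-T-1}}{2f^*}.$$

The $\kappa_t$ decrease strictly and exceed $1/2$. For $t\le T$,

$$\frac{\kappa_{t+1}}{\kappa_t}=1-\frac{(R-1)R^{-t-1}}{2-R^{-t-1}}<1-\eta f^*.$$

For $n\in\mathcal N_t$ set $u_n=\kappa_t(1-\eta f_n)\in(\kappa_{t+1},\kappa_t]$, with one exception. For each chance node at date $t$, one of its two successors receives $u=2\kappa_t-\kappa_{t+1}$ instead. Define $s_n=2-1/u_n\in(0,2)$. At every node, exceptional or not,

$$u_nF_n=u_n(R^{-t}-s_n)^+=(1-u_n/\kappa_t)^+=\eta f_n. \tag{5}$$

Add an *exit chain* of nodes with $s=2$, on which the put pays nothing. Join every non-terminal choice node to the exit chain.

At a game node $n$, put $\rho_m=q_mu_n/u_m$ for its successors $m$ in the game. The martingale condition $\sum_mq_m(2-s_m)=2-s_n$ becomes $\sum_m\rho_m=1$.

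- At a choice node, $u_m\le\kappa_{t+1}<u_n$. So every probability vector $\rho$ occurs, and the exit chain receives the remaining positive mass.
- At a chance node, $\sum q_m=1$ means $\sum\rho_mu_m=u_n$. This forces $\rho=(\frac12,\frac12)$.

The market is therefore free of arbitrage, and its martingale measures correspond to randomized strategies $\rho$ of the opponent. A game history ending at $n$ has $Q$-probability $u_n/u_0$ times its $\rho$-probability. By (5), every policy satisfies

$$\mathbb E^Q\sum_tF_te_t=\frac\eta{u_0}\,\mathbb E^\rho\sum_tf_te_t. \tag{6}$$

Randomization does not lower the opponent's minimum, so (1) gives the claim with $a=\eta/u_0$. □

**Example (The Relaxation Is Not Exact).** Let $h=2$ and $\delta=1$. The root pays $1$. The opponent then chooses between two paths, with payoffs $(2,2)$ and $(3,0)$. Exercising $e$ at the root guarantees $e+\min\{4-2e,3\}$. This equals $3$ at $e=0$ and $e=1$, and has maximum $7/2$ at $e=1/2$. By (6), for every rational $R>1$ there is a two-period put with $p_\infty=\frac76p_1$. Conjecture 1 of [10] is therefore false.

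The next lemma lets the opponent inspect the holder's recent exercises. For an affine function $g$, let $\|g\|$ be the sum of the absolute values of its coefficients, including the constant term.

**Lemma 2.** *Let $g=\beta+\sum_{i=0}^{\delta-1}\alpha_iC_{t-i}$ have rational coefficients, with $\|g\|\le\frac12$ and $\alpha_i\ge0$ for $i\ge1$. There is a path on the dates $t+1,\dots,t+\delta+1$, with payoffs in $[0,\frac52]$, on which the holder of two rights earns at most*

$$3-C_t+g.$$

*If $C_t\le1$, she can earn exactly this amount.*

We call this path the *tail for $g$*.

*Proof.* Put $A=\sum_{i\ge1}\alpha_i$ and

$$\lambda_{\delta-i}=\alpha_i\ \ (1\le i<\delta),\qquad\lambda_\delta=1+\beta+2\alpha_0+A,\qquad\lambda_{\delta+1}=1-\alpha_0-A.$$

These numbers are non-negative, and their sum $2+\beta+\alpha_0+A$ is at most $5/2$. Let the payoff at date $t+j$ be $\lambda_j+\dots+\lambda_{\delta+1}$. The holder earns $\sum_j\lambda_j(C_{t+j}-C_t)$.

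Admissibility gives $C_{t+j}\le1+C_{t+j-\delta}$ for $j\le\delta$, and $C_{t+\delta+1}\le2$. Her earnings are thus at most

$$\sum_{i\ge1}\alpha_i(1+C_{t-i}-C_t)+\lambda_\delta+\lambda_{\delta+1}(2-C_t)=3-C_t+g.$$

If $C_t\le1$, equality in all these bounds defines an admissible continuation. □

### 4.3 The Case of Latency at Least Two

A *capped game* is an exercise game with payoffs in $\{0,1\}$ whose paths end, possibly at different dates, in zero-payoff choice nodes. It has two further kinds of data.

- Each paying node at date $t$ has a *cap*, equal either to $C_{t-1}+c$ or to $c$, where $c\in[0,1]$ is rational and depends on the node.
- Each end node at date $t$ has a *reward* $r$. This is a rational affine function of $C_{t-\delta+1},\dots,C_t$ with non-negative slopes and $\|r\|\le\Gamma$.

The *nominal* process $\bar C$ equals the cap at paying nodes and does not move elsewhere. We require it to be non-decreasing and at most $1$. Put $\mu=\min_\sigma\mathbb E^\sigma r(\bar C)$.

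**Lemma 3.** *Let $\delta\ge2$, let each path have at most $m$ paying nodes, and let $0<\varepsilon\le1/(8\Gamma)$ be rational. Attaching tails produces an exercise game with*

$$3+\varepsilon\mu\le v\le3+\varepsilon\mu+16m\Gamma^2\varepsilon^2.$$

*Proof.* To each end node attach the tail for $\varepsilon r$. To each paying node attach, as an additional branch, the tail for

$$\varepsilon\Gamma+(\text{cap}-C_t)/8.$$

Both functions satisfy the hypotheses of Lemma 2. Exercise at zero-payoff nodes can be deleted from any policy. The holder then enters a tail having earned $C_t$, so her total on the tail for $g$ is at most $3+g$, with equality available if $C_t\le1$.

The nominal policy earns $3+\varepsilon r(\bar C)$ through an end node. It earns $3+\varepsilon\Gamma$ through a tail attached to a paying node. Since $|r(\bar C)|\le\Gamma$, those tails do not help the opponent, and $v\ge3+\varepsilon\mu$.

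Against an arbitrary policy, let the opponent follow a strategy attaining $\mu$, but enter the tail at the first paying node where $C_t>\text{cap}+16\varepsilon\Gamma$. If this happens, the total is less than $3-\varepsilon\Gamma$, which is at most $3+\varepsilon r(\bar C)$ for every continuation of the play. If it does not happen, then $C_t\le\bar C_t+16m\varepsilon\Gamma$ throughout. The total is then at most $3+\varepsilon r(\bar C)+16m\Gamma^2\varepsilon^2$, because $r$ has non-negative slopes. Take expectations. □

Suppose it is known that either $\mu=0$ or $\mu\ge\mu_0$, where $0<\mu_0\le1\le\Gamma$. With $\varepsilon=\mu_0/(32m\Gamma^2)$, Lemma 3 gives, respectively,

$$v\le3+\varepsilon\mu_0/2\qquad\text{or}\qquad v\ge3+\varepsilon\mu_0. \tag{7}$$

In Lemma 1 we have $v+b\le3h$. So one threshold comparison distinguishes the two cases, and so does an estimate of $p_\infty$ with relative error $\varepsilon\mu_0/(20h)$.

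In the constructions below, idle zero-payoff nodes are inserted wherever the layering or the definition of a chance node requires them. As in [17], coins play the part of universal quantifiers.

*Proof of Theorem 1, part 2.* Quantified subset sum is PSPACE-complete [23]. Given positive integers $a_0,\dots,a_m$ and quantifiers $\mathsf Q_i\in\{\exists,\forall\}$, it asks whether

$$\mathsf Q_1b_1\in\{0,1\}\cdots\mathsf Q_mb_m\in\{0,1\}:\quad\sum_{i=1}^ma_ib_i=a_0.$$

Divide all the $a_i$ by their sum $B$, keeping their names.

The capped game has $m$ rounds. Round $i$ begins with a node that selects $b_i$. It is a choice node if $\mathsf Q_i=\exists$ and a chance node otherwise. Then a coin is tossed. With probability $1/2$ play ends, with reward

$$2^i\big[(C_t+a_ib_i-a_0)^2-(C_t-a_0)^2\big]=2^ia_ib_i(2C_t+a_ib_i-2a_0).$$

Otherwise play passes through a paying node with cap $C_{t-1}+a_ib_i$. The branches for $b_i=0$ and $b_i=1$ then merge. After round $m$ play ends with reward $2^ma_0^2$. We may take $\Gamma=2^{m+2}$.

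The nominal level at the start of round $i$ is $\sum_{j<i}a_jb_j$, and play ends in that round with probability $2^{-i}$. The expected rewards therefore telescope:

$$\mu=\min_\sigma\mathbb E^\sigma\Big(\sum_{i=1}^ma_ib_i-a_0\Big)^2.$$

This is zero if the formula is true, and at least $\mu_0=2^{-m}B^{-2}$ otherwise. Apply (7) and Lemma 1. □

*Proof of Theorem 1, part 3.* Shamir's public-coin protocol [22], combined with the Cook–Levin reduction, gives the following for any language in PSPACE. From a word one can compute in polynomial time a CNF formula in variables $b_1,\dots,b_l$, each declared existential or random. The variables are set in order, the random ones by fair coins. The best probability of satisfying the formula is $1$ for words in the language and at most $1/2$ for other words. By repeating clauses, assume there are $2^k$ of them, where $2^k$ is polynomially bounded.

Give the literals $b_i$ and $\neg b_i$ the numbers $2i-1$ and $2i$. In round $i$ a choice or chance node selects $b_i$. Play then passes through two paying nodes, one for each of these literals, and the branches merge. The node for literal $j$, at date $t_j$, has cap

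$$\frac{j-1+\mathbf 1\{\text{literal }j\text{ is false}\}}{2l}.$$

After the last round, $k$ coins select a clause and a choice node selects one of its literals $j$. The reward is $2lC_{t_j}-(j-1)$. Let $\delta$ be the number of dates in this capped game, so that all rewards are of the permitted form.

The nominal reward is $1$ for a false literal and $0$ for a true one. Thus $\mu$ is the least expected fraction of violated clauses. It is zero for words in the language and at least $\mu_0=2^{-k-1}$ for the others. Here $\Gamma=4l$ and $m=2l$, so the gap in (7) is inverse polynomial. □

### 4.4 The Case of Latency at Least 24

Put $X=[-\frac15,\frac15]^5$. For $P\subset\mathbb R^5\times\mathbb R^5$, a *$P$-chain of length $N$* is a sequence $z^0,\dots,z^N$ in $X$ with $(z^i,z^{i+1})\in P$ for all $i<N$.

**Lemma 4.** *Fix a deterministic one-tape Turing machine. There are fixed rational polyhedra $P$ and $Z$, and for each word $w$ a rational polyhedron $A_w$, such that for every $N\ge1$ the machine accepts $w$ within $N$ steps if and only if there is a $P$-chain of length $N$ from $A_w$ to $Z$. The polyhedron $A_w$ is computable in polynomial time and has a bounded number of inequalities, with $O(|w|)$-bit coefficients.*

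The planar encoding in the proof is that of Koiran et al. [15]. Making a prescribed map the optimal policy of a discounted convex program is an idea of Boldrin and Montrucchio [4]. For its piecewise affine form see Hempel et al. [12], and compare [24].

*Proof.* **Encoding.** Number the states and the tape symbols from $0$, with blank $0$. Let halting configurations remain unchanged. Let $B$ be twice the size of the alphabet, and encode a half-tape by $\langle a_1a_2\dots\rangle=\sum_i2a_iB^{-i}\in[0,1]$.

The first symbol $a$ places this number in $[2a/B,(2a+1)/B]$, and these intervals are disjoint. Deleting a known first symbol and prefixing a symbol are both affine operations. Encode a configuration in state $q$ by

$$x=(2q+\langle\text{left half}\rangle,\ \langle\text{right half}\rangle)\in\mathbb R^2.$$

Both halves are read outward from the head, and the right half begins with the scanned symbol. One machine step is then a rational affine map $\Phi_\rho$ on each of finitely many disjoint closed rectangles $\rho$.

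Let $d_\rho$ be a large integer multiple of the $\ell_1$-distance to $\rho$. For $j=1,2$ define the convex functions

$$D=\sum_\rho d_\rho,\qquad G_j=\max_\rho\Big(\Phi_{\rho,j}+\sum_{\rho'\ne\rho}d_{\rho'}\Big).$$

Then $\Phi_j:=G_j-D=\max_\rho(\Phi_{\rho,j}-d_\rho)$. If the multiple is large enough, $\Phi=\Phi_\rho$ on each $\rho$. Now put

$$\begin{aligned}L(x,y)&=\sum_{j=1}^2\max\{y_j+2D(x),\,2G_j(x)-y_j\}\\&=\|y-\Phi(x)\|_1+G_1(x)+G_2(x)+2D(x).\end{aligned} \tag{8}$$

This is a finite convex rational polyhedral function. Its conjugate $L^*$ is also rational polyhedral [19, Sect. 19]. Let an integer $\Lambda\ge1$ bound the sup norm of all subgradients of $L$, and put $\beta=1/(2\Lambda)$.

**The polyhedra.** Write $z=(x,\psi,\zeta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$. Define $P$ by

$$\|\psi'\|_\infty\le\Lambda,\qquad L(x,x')+L^*(\psi,-\beta\psi')\le\zeta-\beta\zeta'. \tag{9}$$

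Let $x(w)$ be the initial configuration. Define $A_w$ by $x=x(w)$ and $\zeta=\psi\cdot x(w)$. Define $Z$ by $\psi=0$, $\zeta=0$ and $x_1\in[2q_a,2q_a+1]$, where $q_a$ is the accepting state. For the moment, ignore the box $X$.

**A chain gives an accepting run.** Put $\Theta^i=\zeta^i-\psi^i\cdot x^i$. The Fenchel–Young inequality and (9) give $\Theta^i\ge\beta\Theta^{i+1}$. The end conditions give $\Theta^0=\Theta^N=0$. Hence all $\Theta^i$ vanish, and equality holds in each Fenchel–Young inequality. That is,

$$(\psi^i,-\beta\psi^{i+1})\in\partial L(x^i,x^{i+1}).$$

Apply the subgradient inequality at the point $(x^i,\Phi(x^i))$ and use (8):

$$\|x^{i+1}-\Phi(x^i)\|_1\le\beta\,\psi^{i+1}\cdot(\Phi(x^i)-x^{i+1})\le\tfrac12\|x^{i+1}-\Phi(x^i)\|_1.$$

Thus $x^{i+1}=\Phi(x^i)$. The $x^i$ form the run on $w$, and $x^N$ is accepting.

**An accepting run gives a chain.** Let the $x^i$ be the run, and put $\psi^N=0$. At $(x^i,x^{i+1})$ the two terms of each maximum in (8) are equal. Convex combinations of their subgradients therefore give subgradients of $L$ with any prescribed $y$-part in $[-1,1]^2$.

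Going backwards, choose one with $y$-part $-\beta\psi^{i+1}$, and call its $x$-part $\psi^i$. Then $\|\psi^i\|_\infty\le\Lambda$. With $\zeta^i=\psi^i\cdot x^i$, condition (9) and both end conditions hold.

These chains lie in a box that depends only on the machine. A fixed rescaling puts them in $X$. □

A *stage system* is a layered graph with levels $1,\dots,J$ and a single first node. Each node at level $j$ carries finitely many rational affine inequalities in the vectors $z_{j-3},\dots,z_j\in\mathbb R^5$ of positive index. The system is *feasible* if one can choose $z_j\in X$, as a function of the path up to level $j$, so that the inequalities hold along every path.

The next lemma is Savitch's midpoint construction [20].

**Lemma 5.** *Given rational polyhedra $A,P,Z$ and $k\ge1$, there is a stage system with $3k+2$ levels and at most two nodes per level that is feasible if and only if there is a $P$-chain of length $2^k$ from $A$ to $Z$.*

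*Proof.* Levels $1$ and $2$ require $z_1\in A$ and $z_2\in Z$. For $i=1,\dots,k$, level $3i$ is a single node with no inequalities. It is followed by two branches of two nodes each, which require, respectively,

$$(z_{3i+1},z_{3i+2})=(z_{3i-2},z_{3i})\qquad\text{and}\qquad(z_{3i+1},z_{3i+2})=(z_{3i},z_{3i-1}).$$

The branches merge at the next level. The last level also requires $(z_{3k+1},z_{3k+2})\in P$. No constraint looks back more than three levels.

By backward induction on $i$, a pair $(z_{3i+1},z_{3i+2})$ can be extended to satisfy the remaining requirements exactly when it is joined by a $P$-chain of length $2^{k-i}$. Indeed, the next vector is chosen before the branching, so it must serve as a midpoint for both halves. Take $i=0$. □

We now store the vectors $z_j$ in the holder's exercise schedule. The obstacle is that a tail can only reward earlier exercise, since Lemma 2 needs $\alpha_i\ge0$. Rising payoffs provide the opposite sign, but they make her earnings depend on the whole past. A checksum in each block of six dates removes that dependence.

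**Lemma 6.** *Let $\delta\ge24$. From a stage system one can construct, in polynomial time, an exercise game without chance nodes such that $v\ge3$ if and only if the system is feasible.*

*Proof.* Put $U=6J$ and $\varepsilon=1/(4U+200)$. Replace each node at level $j$ by a path on the six dates $6j-6,\dots,6j-1$, with payoff $1+\varepsilon t$ at date $t$. Join these paths as the nodes were joined.

For any policy define

$$\xi_t=2UC_t-(2t+1).$$

Identify $z_j$ with the first five of the $\xi_t$ in block $j$, and let $\Sigma_j$ be the sum of all six. Put $\Sigma_j=0$ for $j\le0$.

To the list at each node of level $j$ add the inequalities $\pm\Sigma_j\ge0$ and those expressing $z_j\in X$. Write every listed inequality as $\ell\ge0$. Scale it so that its constant and its coefficients in the variables $\xi$ lie in $[-1,1]$.

For each listed $\ell$, attach to the last node of the block, at date $t=6j-1$, the tail for

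$$g=\frac\varepsilon{2U}\Big[\ell+\sum_{i=j-3}^j\Sigma_i+(t+1)^2\Big]-\varepsilon(t+1)C_t.$$

This function involves only $C_{t-23},\dots,C_t$. For $s<t$ the coefficient of $C_s$ lies in $[0,2\varepsilon]$. The slopes contribute at most $\varepsilon(48+U)$ to $\|g\|$. The constant contributes at most $\varepsilon(1+96U+U^2)/(2U)\le\varepsilon(49+U)$. So $\|g\|\le\frac12$, and Lemma 2 applies.

Before entering this tail the holder has earned

$$\begin{aligned}\sum_{s=0}^t(1+\varepsilon s)e_s&=C_t+\varepsilon(t+1)C_t-\varepsilon\sum_{s=0}^tC_s\\&=C_t+\varepsilon(t+1)C_t-\frac\varepsilon{2U}\Big[\sum_{i\le j}\Sigma_i+(t+1)^2\Big].\end{aligned}$$

Her total along the path through the tail is therefore at most

$$3+\frac\varepsilon{2U}\Big[\ell-\sum_{i\le j-4}\Sigma_i\Big], \tag{10}$$

and this amount is available if $C_t\le1$. Every play passes through exactly one tail.

Suppose the system is feasible. Take the $z_j$ from a solution, and choose the sixth coordinate of each block so that $\Sigma_j=0$. All $\xi_t$ then lie in $[-1,1]$, which means $C_t\in[t/U,(t+1)/U]$. Thus $C$ is non-decreasing and lies in $[0,1]$, so it is admissible. By (10) it earns at least $3$ on every path.

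Conversely, suppose a policy earns at least $3$ on every path. By (10), each listed $\ell$ at level $j$ satisfies $\ell\ge\sum_{i\le j-4}\Sigma_i$. If all earlier checksums vanish, then all these $\ell$ are non-negative, and in particular $\Sigma_j=0$. By induction on $j$, the vectors $z_j$ solve the system. □

*Proof of Theorem 1, part 4.* Membership in EXPTIME follows from Proposition 1. Any language in EXPTIME is decided by a one-tape machine within $2^k$ steps, where $k$ is a polynomial in $|w|$. Apply Lemmas 4, 5, 6 and 1 in turn. In polynomial time they produce a put such that $w$ is accepted if and only if $p_\infty\ge a(3+b)$.

For the quantitative statement, use the time hierarchy theorem to choose a language decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$. Then $k$ may be taken to be a fixed multiple of $|w|$, and $T=18k+O(1)$. Each stage node has a bounded number of inequalities, and each tail lasts $\delta+1$ dates. Hence the number of nodes per date is bounded, and all data have $O(T)$ bits. For small enough $\gamma$, an $O(2^{\gamma T})$ algorithm would decide the language in time $O(2^{|w|})$, a contradiction. □

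*Proof of Corollary 1.* Apply Lemmas 5, 6 and 1 with

$$P=\{(z,z'):z'=z/2\},\qquad A=\{(\tfrac15,0,0,0,0)\},\qquad Z=\{0\}.$$

Put $N=2^k$. No chain joins $A$ to $Z$, so $v<3$. Now use the true halving sequence of length $N$ in the stage system. It violates only the scaled inequalities for $Z$, and by at most $2^{-N}$. By (10), $v\ge3-2^{-N}$.

Thus $v$ has denominator at least $2^N$. The numbers $a$ and $b$ have $O(T)$ bits, so $p_\infty$ has encoding length $2^{\Omega(T)}$. The optimal value of a rational linear program has encoding length polynomial in that of the program [21, Ch. 10]. □

### 4.5 A Min–Max Representation

It remains to justify the financial interpretation of $p_\infty$. Let $E$ be the set of pure policies.

**Proposition 2.** *For every claim and all $h,\delta\ge1$, the number $Mp_M$ is the buyer's price of $M$ indivisible contracts hedged in one account. Moreover,*

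$$p_1=\max_{e\in E}\min_{Q\in\mathcal Q}\mathbb E^Q\sum_tF_te_t,\qquad p_\infty=\lim_{M\to\infty}p_M=\min_{Q\in\mathcal Q}\max_{e\in E}\mathbb E^Q\sum_tF_te_t.$$

*Proof.* We use systematic rounding. If $C$ is admissible and $u\in[0,1)$, then $C^u_t=\lfloor C_t+u\rfloor$ defines a pure policy, and $C=\int_0^1C^u\,du$. Hence the admissible policies form the convex hull of $E$.

If $C$ takes values in $M^{-1}\mathbb Z$, then $MC=\sum_{i=0}^{M-1}C^{i/M}$. Conversely, an average of $M$ pure policies is admissible and takes values in $M^{-1}\mathbb Z$. This proves the first assertion.

The formula for $p_1$ is (1), and the limit follows from (3). For $p_\infty$, exchange the maximum and the minimum in (1) by the bilinear minimax theorem. The inner maximum is then attained in $E$. □

Equivalent martingale measures are dense in $\mathcal Q$. So $p_\infty$ is also the infimum of the option's values over all equivalent martingale measures. The hardness results thus belong to the price itself and do not depend on how the relaxation is written.

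## 5 Conclusions

On a Markov lattice, the buyer's price of one multiple exercise contract can always be computed in polynomial time. The value of the linear relaxation can be computed exactly in polynomial time when there is one right or unit latency, although with several rights the relaxation need not be exact. For every other fixed pair $(h,\delta)$ the problem is PSPACE-hard, already for a put at any fixed positive rational interest rate. For $h\ge2$ and $\delta\ge24$ the exact threshold problem is EXPTIME-complete, and solving the linear program on the full scenario tree is optimal in the worst case up to the constant in the exponent.

Two questions remain. For $h\ge2$ and $2\le\delta\le23$ we know only that the exact problem is PSPACE-hard and lies in EXPTIME. We also do not know whether the lower bounds persist when the date and the stock price alone determine the node.
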